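# Tight bounds on long-run prediction in conformist–rebel network games with sparse observation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the long-run frequency of a strategy can be predicted in network games with conformists, rebels and stubborn agents under limited information. Each non-stubborn player observes $\lambda$ neighbors on average, stubborn agents receive at least a share $s$ of her attention, and individual observation probabilities are small. The answer depends on an explicit number $m^*(\lambda,s)$. A polynomial-time iteration predicts the stationary frequency on every such network, with an error bound that tends to $m^*/2$ as the observation probabilities tend to zero. For rational $\lambda$, achieving any smaller constant error is PSPACE-hard, even on undirected networks in which all non-stubborn players have the same unbounded degree and the same observation probability. The number $m^*$ vanishes exactly when $(1-s)\lambda(I_0(\lambda)+I_1(\lambda))\le e^\lambda-I_0(\lambda)$, where $I_0,I_1$ are modified Bessel functions. We also construct a single game without rebels whose stationary frequencies, at finitely many prescribed values of $\lambda$, approximate arbitrary targets within $m^*(\lambda,s)/2$ of $1/2$.

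**Keywords:** Network games, Limited information, Stationary distribution, Inapproximability

**JEL:** C63, C72, C73, D85

## 1. Introduction

### 1.1 Research background

Games that mix conformists, rebels and stubborn agents (CRS games) often have no pure equilibrium, so their long-run outcome must be described through a dynamic process. Cao, Sánchez and Zhang (2026) study best response dynamics in which a revising player sees each neighbor only with some probability. They show that this process reaches an absorbing equilibrium or converges to a unique stationary distribution.

They suggest two ways to find the stationary strategy frequencies. One is simulation. The other uses the stable fixed points of a planar differential equation built from homophily indices. The two agree well in their experiments on random networks.

Their discussion leaves two questions open. How much more accurate can such predictions be made? And how does information determine the outcome when the equation has several stable fixed points?

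### 1.2 Our contribution

We answer the worst-case form of both questions in the regime of sparse observation, where players have many neighbors and see $\lambda$ of them on average. Let $s$ be a lower bound on the share of attention paid to stubborn agents, and let $m^*(\lambda,s)$ be the largest root of equation (2) below.

First, we give a polynomial-time predictor whose error is at most $m^*/2+\varepsilon$ on every network, once the observation probabilities are small enough (Theorem 1). When $s$ reaches an explicit threshold, $m^*=0$ and the predictor is asymptotically exact.

Second, we show that the effect of information can be arbitrary within a band. In one fixed game of large degree with only conformists and stubborn agents, the frequencies at finitely many information levels can approximate any targets within $m^*/2$ of $1/2$ (Theorem 2).

Our main result is that the predictor cannot be improved. For rational $\lambda$, every constant error below $m^*/2$ is PSPACE-hard to achieve (Theorem 3). The hard games are undirected, and their non-stubborn players share one observation probability and one degree, which grows with the instance.

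### 1.3 Related literature

The observation model follows Cao et al. (2024, 2026) and is related to the sampling dynamics of Oyama et al. (2015). The homophily approximation goes back to Zhang et al. (2018). Pei et al. (2026) study equilibrium existence in CRS games with more strategies. For the voter model with stubborn agents, the stationary means solve a linear system (Yildiz et al., 2013). Majority rules with stubborn agents can instead be metastable (Mukhopadhyay et al., 2016).

Computational thresholds are known for Gibbs distributions (Sly, 2010; Ju et al., 2026), including NP-hardness of approximating the magnetization (Galanis et al., 2022). PSPACE-hardness is known for predicting deterministic majority dynamics from a given state, under a prescribed update schedule (Goles et al., 2016) or on directed graphs (Chistikov et al., 2020). It is also known for fixation in spatial evolutionary games (Ibsen-Jensen et al., 2015). Our reduction cannot choose an initial state, a schedule or edge directions, and it identifies the optimal error as well as the threshold.

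Several ingredients are borrowed. Three-phase clocking of symmetric couplings is the principle of the parametron (Goto, 1959), and a discrete version appears in Goles et al. (2016). Reading an unreliable signal at two thresholds is related to the masking registers of Friedrichs et al. (2018). Our amplifier uses spatial coupling (Kudekar et al., 2011; Hassani et al., 2012), and its proof adapts the potential argument of Yedla et al. (2014).

### 1.4 Paper structure

Section 2 sets up the model. Section 3 gives the predictor, Section 4 treats the role of information, and Section 5 gives the matching lower bound. Section 6 discusses the results. The proofs are in the Appendix.

## 2. Model

### 2.1 CRS games with limited information

Players occupy the nodes of an undirected graph and choose actions $x_i\in\{-1,1\}$. Stubborn agents never change their action. The others form the set $F$ of *flexible* players, with $\sigma_i=1$ for a conformist and $\sigma_i=-1$ for a rebel.

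Each flexible player revises at the times of an independent Poisson process of rate one. She draws a sample $S$ that contains each neighbor $j$ independently with probability $q_{ij}\in(0,1)$. She then adopts the sign of $\sigma_i\sum_{j\in S}x_j$, keeping her action if the sum is zero. The stationary distributions are the same as when one uniformly chosen player revises at each step.

For $\lambda>0$ and $0<s<1$, let $\mathcal G(\lambda,s,q_0)$ be the class of games in which every $i\in F$ satisfies

$$\sum_j q_{ij}=\lambda,\qquad \sum_{j\notin F}q_{ij}\ge s\lambda,\qquad \max_j q_{ij}\le q_0 .$$

The *long-run frequency* under a stationary distribution $\pi$ is $\bar x=|F|^{-1}\sum_{i\in F}\pi(x_i=1)$. In computational statements the $q_{ij}$ are rational.

### 2.2 The response function

Let $\Sigma_y$ be the sum of a Poisson($\lambda$) number of independent signs with mean $y\in[-1,1]$. Put

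$$g(y)=\mathbb E\,\mathrm{sgn}\,\Sigma_y,\qquad h(y)=\mathbb P(\Sigma_y\ne0),\qquad f=g/h .$$

The mean action $m$ of a conformist who draws such samples changes at rate

$$\Phi(y,m)=g(y)-h(y)m=h(y)\,(f(y)-m).$$

**Lemma 1.** *The function $f$ is an odd increasing bijection of $[-1,1]$ and is strictly concave on $[0,1]$. Its slope at zero is*

$$\kappa=\frac{\lambda\,(I_0(\lambda)+I_1(\lambda))}{e^\lambda-I_0(\lambda)}>1. \tag{1}$$

*For some $c>0$ we have $f(y)\le\kappa y-cy^3$ on $[0,1]$. Moreover, $h$ is even, $h\ge h(0)>0$, and $\partial_y\Phi>0$ on $[-1,1]^2$.*

We define $m^*=m^*(\lambda,s)$ as the largest root in $[0,1]$ of

$$m=f\big((1-s)m\big). \tag{2}$$

By Lemma 1, $m^*=0$ if and only if $s\ge 1-1/\kappa$. This threshold is about $0.29$ for $\lambda=1.6$ and $0.61$ for $\lambda=8$. For fixed $s$, we have $m^*\to1$ as $\lambda\to\infty$.

## 3. A predictor for arbitrary networks

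For a vector $m$ of mean actions, in which stubborn agents have their fixed actions, put $y_i(m)=\sigma_i\sum_jq_{ij}m_j/\lambda$.

Give every flexible player the interval $[-1,1]$. In each round, replace the interval of player $i$ by the range of $f(y_i(m))$ as $m$ varies over the current intervals. A round takes a linear number of arithmetic operations and evaluations of $f$. After the last round, average the midpoints to obtain $\hat m$, and predict $(1+\hat m)/2$.

**Theorem 1.** *For all $\lambda>0$, $s\in(0,1)$ and $\varepsilon>0$, there are $q_0>0$ and a number of rounds with the following property. For every game in $\mathcal G(\lambda,s,q_0)$ and every stationary distribution, the prediction is within $m^*/2+\varepsilon$ of $\bar x$.*

The proof is in Appendix S1B. Over bounded time, the actions that a player samples are nearly independent, so the intervals nearly contain the true means. Concavity bounds their limiting half-widths by $m^*$.

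## 4. Information and long-run outcomes

We next fix the game and vary a common observation probability $q$.

**Theorem 2.** *Let $s\in(0,1)$ and $\varepsilon>0$. Let $\lambda_1,\dots,\lambda_k>0$ be distinct, and choose targets $\bar x_j$ with $|\bar x_j-\frac12|\le m^*(\lambda_j,s)/2$. For arbitrarily large $d$ there is a game without rebels such that:*

*(i) every conformist has degree $d$ and at least $sd$ stubborn neighbors;*

*(ii) for each $j$, the dynamics with $q=\lambda_j/d$ has a unique stationary distribution, and $|\bar x-\bar x_j|\le\varepsilon$.*

If the $\lambda_j$ are large, the admissible targets cover almost all of $[0,1]$. Raising $q$ can then reverse a near-consensus any prescribed number of times. The homophily indices, and hence the equation of Cao et al. (2026), stay the same throughout.

The proof (Appendix S1C–S1E) rests on an amplifier. This is a long chain of conformist groups with opposed stubborn agents at its ends. A weak common influence moves the boundary between the two actions to one end of the chain. A small population supplies this influence, and its sign can be prescribed separately at each $\lambda_j$.

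## 5. The matching lower bound

**Theorem 3.** *Fix a rational $\lambda>0$ and $s\in(0,1)$ with $m^*>0$, and fix $q_0>0$ and $0<\varepsilon<m^*/2$. It is PSPACE-complete to distinguish*

$$\bar x\ge\frac{1+m^*}2-\varepsilon\qquad\text{from}\qquad \bar x\le\frac{1-m^*}2+\varepsilon$$

*for games in $\mathcal G(\lambda,s,q_0)$ with irreducible dynamics. This remains true when all flexible players have the same degree $d$, which depends on the instance, and all $q_{ij}=\lambda/d$.*

The proof (Appendix S1F–S1I) has four parts. Conformist–rebel edges create an oscillation that serves as a clock. The clock makes symmetric links transmit signals in one direction, so that groups of players act as gates. Rare fluctuations of a small group restart the computation far more often than it fails. Finally, the amplifier spreads the answer to almost the whole population.

Theorems 1 and 3 together give the following.

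**Corollary 1.** *Suppose that $\mathrm P\ne\mathrm{PSPACE}$ and that $\lambda$ is rational. Consider polynomial-time predictors of $\bar x$ for the games in $\mathcal G(\lambda,s,q_0)$ with a unique stationary distribution. The infimum of their worst-case errors tends to $m^*(\lambda,s)/2$ as $q_0\to0$.*

Unless $\mathrm{BPP}=\mathrm{PSPACE}$, the lower bound also covers randomized predictors, including agent-based simulations of polynomial length.

## 6. Discussion

### 6.1 Concluding remarks

Under sparse observation, a unique stationary distribution does not make the long run predictable. What matters in the worst case is whether the stubborn share reaches $1-1/\kappa$. Below that share, the unavoidable error is half the distance between the two stable frequencies of a well-mixed conformist population with balanced stubborn agents.

### 6.2 Limitations

The lower bounds use specially designed networks, and their constants are very large. They do not contradict the good performance of simple approximations on random networks. Theorem 1 assumes a common expected sample size and does not cover heterogeneous thresholds. We do not know whether Theorem 3 holds at bounded degree or without rebels.

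## Appendix S1. Theoretical analysis

Differential equations and inequalities for Lipschitz functions are meant almost everywhere.

### A. Proof of Lemma 1

Write $P_0=\mathbb P(\Sigma_y=0)$, $P_1=\mathbb P(|\Sigma_y|=1)$ and $v=\lambda^2(1-y^2)/4$. Then

$$P_0=e^{-\lambda}\sum_{k\ge0}\frac{v^k}{k!^2},\qquad P_1=\lambda e^{-\lambda}\sum_{k\ge0}\frac{v^k}{k!\,(k+1)!},$$

and $\mathbb P(\Sigma_y=\pm1)=\frac{1\pm y}2P_1$. For bounded $\varphi$, we have $\frac{d}{dy}\mathbb E\varphi(\Sigma_y)=\frac\lambda2\mathbb E[\varphi(\Sigma_y+1)-\varphi(\Sigma_y-1)]$. Hence $g'=\lambda(P_0+P_1/2)$ and $h'=\lambda yP_1/2$, so

$$\partial_y\Phi=\lambda\Big(P_0+\frac{1-ym}2P_1\Big)>0,\qquad f'=\frac{\lambda\big(P_0+\frac12(1-yf)P_1\big)}{1-P_0}>0 .$$

On $[0,1]$, the nonnegative functions $P_0$, $P_1$ and $1-yf$ strictly decrease, and therefore so does $f'$. Setting $y=0$ gives the formula in (1). Since $f(0)=0$ and $f(1)=1$, strict concavity gives $\kappa>1$. Finally, $P_0(0)-P_0(y)\ge e^{-\lambda}\lambda^2y^2/4$, so $f'(y)\le\kappa-3cy^2$ for some $c>0$. The remaining claims follow from symmetry and $h=1-P_0$. ∎

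### B. Proof of Theorem 1

Start from any fixed profile, let $X(t)$ be the process, and put $m_i(t)=\mathbb EX_i(t)$. We first show that, for each fixed $T$,

$$\dot m_i=\Phi(y_i(m),m_i)+O(q_0)\qquad(0\le t\le T), \tag{3}$$

with a constant that depends only on $\lambda$ and $T$.

Call the revision times and samples of a player her *marks*. For $j\in F$, build a set $\mathcal C_j$ by starting from $\{j\}$ at time $t$ and moving backward to time zero. Whenever a member revises, add the flexible players in her sample. The event $\{\mathcal C_j=K,\ X_j(t)=x\}$ depends only on the marks of $K$.

Draw a fresh sample $S$ for player $i$, and consider the sets $\mathcal C_j$ for $j\in\{i\}\cup(S\cap F)$. The size of their union is dominated by a branching process whose second moment is bounded in terms of $\lambda$ and $T$. When the union has $k$ members, one member samples another at rate at most $k^2q_0$. So the sets are pairwise disjoint except with probability $O(q_0)$.

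Marks of disjoint sets are independent. Summing over the possible sets gives

$$\mathbb P\big(X_j(t)=x_j\text{ for all these }j,\text{ and the sets are disjoint}\mid S\big)\le\prod_j\mathbb P(X_j(t)=x_j).$$

Thus, at a cost of $O(q_0)$ in total variation, we may treat these actions as independent. Replacing each observation indicator by a Poisson variable costs at most $\sum_jq_{ij}^2\le\lambda q_0$ more. The mean action after a revision is therefore $g(y_i)+(1-h(y_i))m_i+O(q_0)$, which proves (3).

By (3), $m_i$ moves toward $f(y_i(m))$ at rate at least $h(0)$, up to the error term. Induction on $k$ now gives the following. For every $k$ and $\varepsilon'>0$ there is $T_k$ such that, for any fixed $T\ge T_k$ and small enough $q_0$, each $m_i(t)$ with $T_k\le t\le T$ is within $\varepsilon'$ of its interval from round $k$. Averaging over a stationary initial profile gives the same conclusion for the stationary means.

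Let $r_k$ be the largest half-width after $k$ rounds. Since $f'$ is even and decreases in $|y|$, we have $f(y+a)-f(y-a)\le2f(a)$. Hence $r_{k+1}\le f((1-s)r_k)$. The iterates of this map from $1$ decrease to $m^*$. Taking $k$ large and $\varepsilon'$ small proves the theorem. ∎

### C. Block designs

A *design* is a finite set of blocks. Block $A$ has a type $\sigma_A=\pm1$, a positive integer size $\nu_A$, a bias $b_A$, and weights $w_{AB}\ge0$ on the other blocks. We require

$$\nu_Aw_{AB}=\nu_Bw_{BA},\qquad |b_A|+\sum_Bw_{AB}\le1-s. \tag{4}$$

Put $\nu=\sum_A\nu_A$ and $y_A(M)=\sigma_A(b_A+\sum_Bw_{AB}M_B)$.

Given a large prime $p$, we turn the design into a game with $d=p(p-1)$. Block $A$ consists of $\nu_A$ copies of $\mathbb F_p^2$, filled with players of type $\sigma_A$. By (4), we can choose integers $k_{AB}=k_{BA}\ge0$ with $0\le pw_{AB}/\nu_B-k_{AB}\le2$. Between each copy in $A$ and each copy in $B$, join two points when their difference is nonzero and lies on one of $k_{AB}$ fixed lines through the origin.

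Add $d$ stubborn agents with each action. Use them to raise every flexible player's degree to $d$, so that the actions of her stubborn neighbors sum to $b_Ad+O(1)$.

Every flexible player has at least $sd$ stubborn neighbors, including $sd/2-O(1)$ with each action. Let $q=\lambda/d$. For either action, her sample is a single stubborn agent with that action with probability at least a constant $c_0>0$. In particular, the dynamics is irreducible.

Let $M_A(t)$ be the average action in $A$. Call $A$ *$\delta$-regular* on an interval if some Lipschitz function $m_A$ satisfies there

$$|m_A-M_A|\le\delta,\qquad |\dot m_A-\Phi(y_A(M),M_A)|\le\delta .$$

**Lemma 2.** *There are $c,C>0$, depending only on $\lambda$ and $s$, with the following property. If $\delta\le1$ and $p\ge C\nu/\delta$, then $A$ is $\delta$-regular on a given interval of length $T\ge1$ except with probability $2T\exp(-c\delta^2\nu_Ap^2)$. This holds from any state, and also conditionally on the marks of players outside $A$.*

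*Proof.* A nontrivial character of $\mathbb F_p^2$ sums to $p-1$ on one punctured line and to $-1$ on every other. So the nontrivial eigenvalues of each bipartite adjacency matrix above are $p-k_{AB}$ or $-k_{AB}$, and have modulus at most $p$.

Summing over the at most $\nu$ copies, we find that in every profile the signed neighborhood averages of the players in $A$ differ from $y_A(M)$ by $O(\nu/p)$ in root mean square. Poisson approximation of a sample costs at most $\lambda q$. Since $\Phi$ is Lipschitz in $y$ and affine in $m$, the drift of $M_A$ is $\Phi(y_A(M),M_A)+O(\nu/p)$.

The martingale part of $M_A$ has jumps of size $2/(\nu_Ap^2)$, at total rate at most $\nu_Ap^2$. Split the interval into pieces of length between one and two. By the exponential martingale inequality, the martingale moves by more than $\delta/4$ on a given piece with probability at most $2\exp(-c\delta^2\nu_Ap^2)$. If this never happens, define $m_A$ by replacing the martingale part with its piecewise linear interpolation. ∎

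### D. The amplifier

Fix $0<\theta<1-s$, and let $m_\theta$ be the largest root of $m=f(\theta m)$. By concavity, $m_\theta\to m^*$ as $\theta\uparrow1-s$.

An *amplifier* consists of conformist blocks $1,\dots,L$ of equal size, with

$$y_k=\theta\langle M\rangle_k+e_k,\qquad \langle M\rangle_k=\frac1{2W}\sum_{0<|j-k|\le W}M_j .$$

We set $M_j=1$ for $j\le0$ and $M_j=-1$ for $j>L$, and implement these terms as biases. The term $e_k$ comes from blocks outside the amplifier.

**Lemma 3.** *Let $0<\xi\le1-s-\theta$, $W>1/(2\xi)$ and $\varepsilon>0$. For every large $L$ there are $T$ and $\delta>0$ with the following property. If all amplifier blocks are $\delta$-regular and all $e_k\ge\xi$ on $[t-T,t]$, then $L^{-1}\sum_kM_k(t)\ge m_\theta-\varepsilon$. The statement with reversed signs also holds.*

*Proof.* We begin on a half-line. Hold $a^{(n)}_k=m_\theta$ for $k\le0$. For $k\ge1$, put $a_k^{(0)}=-1$ and $a_k^{(n+1)}=f(\theta\langle a^{(n)}\rangle_k+\xi)$. The iterates increase to a limit $a$. We claim that $a_1>m_\theta$.

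Suppose not. By induction, every iterate is then nonincreasing in $k$, and so is $a$. Put $\Delta_k=a_{k-1}-a_k\ge0$ and $\Delta=\sum_k\Delta_k=m_\theta-a_\infty\le2$.

Let $\Xi$ be uniform on $\{\pm1,\dots,\pm W\}$. Then $\langle a\rangle_k=a_\infty+\sum_j\Delta_j\mathbb P(\Xi<j-k)$. Since $\mathbb P(\Xi<i)+\mathbb P(\Xi<-i)\ge1-\frac1{2W}$, symmetrizing the double sum gives

$$\sum_k\Delta_k\langle a\rangle_k\ge\frac{m_\theta^2-a_\infty^2}2-\frac{\Delta^2}{4W}.$$

Also, $\int_{a_\infty}^{m_\theta}f^{-1}\ge\sum_k\Delta_kf^{-1}(a_k)=\sum_k\Delta_k(\theta\langle a\rangle_k+\xi)$. With $\mathcal V(m)=\int_0^m(f^{-1}(x)-\theta x)\,dx$, we obtain

$$\mathcal V(m_\theta)-\mathcal V(a_\infty)\ge\Delta\Big(\xi-\frac1{2W}\Big).$$

By Lemma 1, $m_\theta$ minimizes $\mathcal V$ on $[-1,1]$. Hence $\Delta=0$. But then $m_\theta=f(\theta m_\theta+\xi)$, which is false. This proves the claim, and so $a_1^{(n_0)}\ge m_\theta$ for some $n_0$.

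Now let $m$ be any rest point of the finite system $\dot m_k=\Phi(\theta\langle m\rangle_k+\xi,m_k)$. Suppose that $m_j\ge m_\theta$ for all $j\le k$, and that $k+1+n_0W\le L$. Induction on $n\le n_0$ gives $m_{k+j}\ge a_j^{(n)}$ for $j\le1+(n_0-n)W$. Thus $m_{k+1}\ge m_\theta$. Starting from $k=0$, we conclude that the average of $m$ is at least $m_\theta-2n_0W/L$.

The finite system is cooperative, because $\partial_y\Phi>0$. Its solution from $(-1,\dots,-1)$ increases to a rest point. For large $L$, its average therefore exceeds $m_\theta-\varepsilon/2$ at some time $T$. By comparison, the same holds from every initial point and for all inputs $e_k(\cdot)\ge\xi$. Gronwall's inequality transfers the bound to $\delta$-regular paths, with a further loss of $\varepsilon/2$. Reflecting the chain gives the reversed statement. ∎

### E. Proof of Theorem 2

Write $f_\lambda$ to show the dependence on $\lambda$. We first prove that $f_{\lambda_1},\dots,f_{\lambda_k}$ are linearly independent on every interval.

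By S1A, $g$ and $h$ are entire. We have $h(\mathrm it)=1-e^{-\lambda}I_0(\lambda\sqrt{1+t^2})$, which has exactly one zero with $t>0$. There $g\ne0$, because $g(0)=0$ and $g'>0$ on the imaginary axis. So $f_\lambda$ has exactly one pole on the positive imaginary axis.

At this pole, $\sqrt{1+t^2}=x/\log I_0(x)$, where $x>0$ solves $\log I_0(x)=\lambda$. The function $\log I_0$ is a strictly convex cumulant generating function that vanishes at zero, so the ratio strictly decreases in $x$. Distinct values of $\lambda$ therefore give distinct poles, which proves independence.

Now prescribe a sign for each $j$. By independence, there are points $b_1,\dots,b_k$ with $|b_i|\le(1-s)/2$ and coefficients $c_i$ such that $\sum_ic_if_{\lambda_j}(b_i)$ is nonzero and has the prescribed sign for every $j$. Since each $f_\lambda$ is odd, we may take $c_i\ge0$ and $\sum_ic_i=1$.

Take $k$ conformist blocks of equal size with biases $b_i$, called sensors. Add an amplifier whose total size is $K$ times that of one sensor. Each amplifier block puts weight $c_iw/K$ on sensor $i$. By (4), that sensor puts total weight $c_iw$ on the amplifier.

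Choose $\theta$ close to $1-s$, then $w$ small, and then $K$ large. After a bounded time, a $\delta$-regular sensor has average $f_{\lambda_j}(b_i)+O(w+\delta)$. So for small $\delta$ the amplifier's input has the prescribed sign, and its magnitude is at least some $\xi>0$ that does not depend on $W$ or $L$. Choose $W$ and $L$ so that Lemma 3 applies at every $\lambda_j$.

By Lemma 2, all blocks are regular on any fixed interval with probability tending to one as $p\to\infty$. Starting from the stationary distribution, we find that $\bar x$ is within $\varepsilon/2$ of $(1\pm m^*(\lambda_j,s))/2$, with the prescribed sign.

Finally, take the disjoint union of $\lceil2/\varepsilon\rceil$ such designs, rescaled to equal sizes. For each $j$, choose their signs so that the average of the values $(1\pm m^*(\lambda_j,s))/2$ is within $\varepsilon/2$ of $\bar x_j$. ∎

### F. Units

From now on $m^*>0$, that is, $1/\kappa<1-s$. By Lemma 1, $f(m/\kappa)=m-\beta m^3+O(m^5)$ with $\beta>0$. Let $\eta>0$ be a small amplitude. A prime on a function of time denotes the derivative in the slow time $\tau=h(0)\beta\eta^2t$.

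A *unit* $u$ consists of two blocks $u^+,u^-$ of the same type $\sigma_u$ and size $\nu_u$. They put weight $w=(1+\alpha_u\beta\eta^2)/\kappa$ on each other, where $0\le\alpha_u\le3$. Let $e^\pm$ be the bias of $u^\pm$ plus its weighted sum over the blocks outside $u$. The *levels*, *input* and *load* of $u$ are

$$Z_u^+=\frac{M_{u^+}}\eta,\quad Z_u^-=\frac{\sigma_uM_{u^-}}\eta,\quad Y_u=\frac{\kappa(\sigma_ue^++e^-)}{2\beta\eta^3},\quad H_u=\frac{\kappa(|e^+|+|e^-|)}{2\beta\eta^3}.$$

**Lemma 4.** *Suppose that both blocks of $u$ are $\eta^5$-regular and $H_u\le H$ on an interval, where $H\ge1$. After a transient that depends only on $\lambda$ and $\eta$:*

*(a) $|Z_u^\pm|\le C_1H^{1/3}$, where $C_1$ depends only on $\lambda$;*

*(b) $Z_u^\pm=z_u+O(\eta^2)$ for a Lipschitz function $z_u$ with*

$$z_u'=\alpha_uz_u-z_u^3+Y_u+O(\eta^2). \tag{5}$$

*The constants in (b) depend only on $\lambda$ and $H$.*

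*Proof.* Put $\mu_1=m_{u^+}$, $\mu_2=\sigma_um_{u^-}$, $e_1=\sigma_ue^+$ and $e_2=e^-$. Since $\Phi(-y,-m)=-\Phi(y,m)$, for either type we have

$$\dot\mu_1=\Phi(w\mu_2+e_1,\mu_1)+O(\eta^5),$$

and the same equation with the indices exchanged.

Let $\mu=\max(|\mu_1|,|\mu_2|)$. By Lemma 1,

$$\dot\mu\le h\cdot(-c\mu^3+3\beta\eta^2\mu+2\beta\eta^3H)+O(\eta^5),$$

where $c>0$ and the factor $h$ is at least $h(0)$. If $\mu\ge\frac12C_1\eta H^{1/3}$ and $C_1$ is large, the right side is at most $-\eta^3$. This proves (a).

Now $\mu_i=O(\eta)$ and $e_i=O(\eta^3)$. Taylor expansion gives

$$\dot\mu_1=h_1\cdot\big(\mu_2-\mu_1+\alpha_u\beta\eta^2\mu_2-\beta\mu_2^3+\kappa e_1\big)+O(\eta^5),$$

with $h_1=h(0)+O(\eta^2)$, and similarly for $\mu_2$. Subtracting shows that $\mu_1-\mu_2$ decays at rate $h_1+h_2$ under a forcing of size $O(\eta^3)$. So it is $O(\eta^3)$ after time $O(\log(1/\eta))$. Adding the two equations then gives (5) for $z_u=(\mu_1+\mu_2)/(2\eta)$. ∎

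Fix $R_0\ge3$ such that $C_1(4+3R)^{1/3}\le R/2$ for all $R\ge R_0$. Part (a) then gives, after a transient,

$$H_u\le4+3R\ \text{ and }\ R\ge R_0\quad\Longrightarrow\quad|Z_u^\pm|\le R/2. \tag{6}$$

**Links.** Let $u$ be any unit and $v$ a rebel unit. Join $u^+$ and $v^\pm$ with weights $2\beta\eta^2|J_{uv}|/\kappa$ and $2\beta\eta^2|J_{vu}|/\kappa$. This adds $\pm\sigma_u|J_{uv}|Z_v^\pm$ to $Y_u$, and $\mp|J_{vu}|Z_u^+$ to $Y_v$. We can therefore add $J_{uv}Z_v$ to $Y_u$ and $J_{vu}Z_u$ to $Y_v$ whenever

$$\sigma_u\nu_uJ_{uv}=\sigma_v\nu_vJ_{vu}. \tag{7}$$

Here and below, $Z_v$ means the level of the linked block. Constant terms in $Y_u$ are supplied by a bias on $u^-$.

### G. The clock

The clock consists of a conformist unit $U$ and a rebel unit $V$ of equal size and with no biases. We take $\alpha_U=\alpha_V=\frac34r^2$, $J_{UV}=-\omega$ and $J_{VU}=\omega$. Let $N=\nu_Up^2$.

Given $\gamma>0$, we say that the clock *runs* on an interval if some Lipschitz phase $\phi$ satisfies $\omega/2\le\phi'\le2\omega$ and

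$$|Z_U^\pm/r-\cos\phi|\le\gamma/1000,\qquad |Z_V^\pm/r-\sin\phi|\le\gamma/1000 .$$

**Lemma 5.** *Fix $\gamma,\omega\in(0,1)$. For small $r$, and then small $\eta$, there are $\zeta,\delta_0>0$ with the following property. Suppose that $p\ge\nu/\delta_0$ and that each clock block puts total weight at most $\delta_0$ outside the clock. Then the clock runs on $[e^{2\zeta N},2e^{2\zeta N}]$ with probability tending to one as $N\to\infty$, uniformly in the initial state.*

*Proof. Step 1: a started clock keeps running.* Suppose that the clock blocks are $\eta^5$-regular and $\delta_0\le\eta^5$. Iterating (6) from the trivial bound $1/\eta$ bounds all four levels by $R_0$. So (5) holds after a bounded transient. Writing $z_U+\mathrm iz_V=\varrho e^{\mathrm i\phi}$, we get

$$\varrho'=\tfrac34r^2\varrho-\tfrac14(3+\cos4\phi)\varrho^3+O(\eta^2),\qquad \phi'=\omega+\tfrac14\varrho^2\sin4\phi+O(\eta^2/\varrho). \tag{8}$$

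If $\varrho\ge r/3$ at some time, then $\varrho$ enters $[r/3,2r]$ within bounded time and stays there. In this range $\phi'=\omega+O(r^2)$. For $\Pi=r^2/\varrho^2-\frac{r^2}{8\omega}\sin4\phi$ and small $\eta$, equation (8) gives

$$\Pi'=\tfrac32r^2(1-\Pi)+O(r^4/\omega).$$

After a further bounded time, $\varrho/r=1+O(r^2/\omega)$. The clock then runs for as long as regularity lasts.

By Lemma 2, we can fix $\zeta>0$, independent of any further decrease of $\delta_0$, so that $\eta^5$-regularity holds on $[0,2e^{2\zeta N}]$ with probability $1-o(1)$.

*Step 2: a dense set of states starts the clock.* Consider the exact equations $\dot M_A=\Phi(y_A(M),M_A)$ for the isolated clock on $[-1,1]^4$. Define $\varrho$ from the averages $(Z_U^++Z_U^-)/2$ and $(Z_V^++Z_V^-)/2$.

Take a solution that does not converge to zero, and let $\varsigma\in(0,R_0]$ be the largest absolute level on its limit set. This set consists of solutions defined for all real times. On it, the proof of Lemma 4(b) has no transients or regularity errors, and every remainder carries a factor $\varsigma$. So the errors in Lemma 4(b) are $O(\eta^2\varsigma)$.

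At a point of the limit set where $\varrho$ is largest, we have $\varrho\ge\varsigma/2$ and $\varrho'=0$. Equation (8) gives $\varrho^2\ge\frac34r^2-O(\eta^2)$. Hence the solution reaches $\{\varrho>r/2\}$.

When $\eta=0$, the Jacobian at the origin is symmetric, with eigenvalues $0,0,-2h(0),-2h(0)$. By first-order perturbation, the zero eigenvalues move to $h(0)\beta\eta^2(\frac34r^2\pm\mathrm i\omega)+o(\eta^2)$. The origin is therefore a hyperbolic saddle, and its stable set has measure zero. So the initial points that reach $\{\varrho>r/2\}$ form an open dense set.

*Step 3: starting is likelier than failing.* Fix a small $\iota>0$, and choose finitely many points of that open set that are $\iota$-dense in the cube. From any state, changing at most $4\iota N$ actions brings the clock within $2/N$ of one of them.

Consider the following event during a time $\iota$. Each of those players revises once and samples a single suitable stubborn agent, and no other clock player revises. Its probability is at least $e^{-4\iota N}(c_0\iota)^{4\iota N}$. For small $\iota$ and large $N$, this exceeds $2e^{-\zeta N}$.

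Now decrease $\delta_0$. By Lemma 2 and Gronwall's inequality, the clock then reaches $\{\varrho>r/2\}$ within a fixed time, with probability at least $1/2$. So an attempt of bounded duration succeeds with probability at least $e^{-\zeta N}$, from any state. With probability $1-o(1)$, some attempt in $[\frac14e^{2\zeta N},\frac12e^{2\zeta N}]$ succeeds, and Step 1 applies. ∎

### H. Cells and the latch

A *cell* is a rebel unit with $\alpha_u=3$ and a phase $\phi_u\in\{0,2\pi/3,4\pi/3\}$. It has at most two predecessors and at most two successors. A successor has phase $\phi_u+2\pi/3$ modulo $2\pi$, and size $\nu_u$ or $2\nu_u$.

Each cell has a *signal* $S_u$ of one of the following kinds, where $v,v'$ are its predecessors.

| Kind | Signal |
|---|---|
| COPY | $Z_v$ |
| AND | $Z_v+Z_{v'}-2$ |
| OR | $Z_v+Z_{v'}+2$ |
| START | $Z_v-5/4$ |
| KEEP | $-Z_v-5/4$ |
| SENSE | $4M_B-3$ |

There is one SENSE cell $u$, of size one. The block $B$, called the *source*, is an unbiased conformist block of size one. Its only link is to $u^-$, with weight $8\beta\gamma\eta^3/\kappa$.

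The stable zeros of $3z-z^3-9/8$ are $z_+=3/2$ and $z_-=-(3+\sqrt{21})/4\approx-1.896$. The unstable zero lies in $(0,1)$. We give each cell the input

$$Y_u=\frac{25}{12r}\big(Z_U\cos\phi_u+Z_V\sin\phi_u\big)-\frac1{12}+\gamma S_u+\sum_{v\text{ successor}}J_{uv}(Z_v-z_-). \tag{9}$$

The coefficients $J_{uv}$ are forced by (7), and $|J_{uv}|\le2\gamma$.

The *latch* $Q$ is a rebel unit with $\alpha_Q=3$. Its input is $\frac54(Z_{\rm yes}-Z_{\rm no})$, where "yes" and "no" are two cells of the same phase and of size $K_1\nu_Q$. By (7), these two cells receive the extra input $\pm5Z_Q/(4K_1)$. We also let $Q^+$ put total weight $\eta^4$ on an amplifier, which adds $O(\eta)$ to $Y_Q$.

Put $D=\lceil\log_2(1/\eta)\rceil+3$, and measure distance along the links among the cells and the latch. Such a unit is *protected* on an interval if the clock runs and all units within distance $D$ have $\eta^5$-regular blocks. We require this on the interval and for a sufficiently long constant time before it.

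A *cycle* of a cell is a period in which $\psi=\phi-\phi_u$, taken modulo $2\pi$, moves from $-\pi$ to $\pi$. In a cycle, the cell has *value 0* if $z_u<-1$ throughout. It has *value 1* if $z_u>1$ for $\chi\le\psi\le3\pi/4$, where $\chi>0$ is a small constant. Otherwise its value is undefined. A predecessor's value refers to the cycle that it is in when $\psi=0$.

**Lemma 6.** *Choose $\chi,\gamma,1/K_1,\omega,r,\eta$ sufficiently small, in this order. The following hold for protected units.*

*(i) If the predecessor's value is defined, COPY and START take that value and KEEP takes the opposite one. AND has value 0 if either predecessor has value 0, and value 1 if both have value 1. OR behaves dually.*

*(ii) If START and KEEP share a predecessor, at least one of them has value 0, even when the predecessor's value is undefined.*

*(iii) SENSE has value 1 if $M_B=1$ throughout its cycle, and value 0 if $M_B\le1/2$ throughout.*

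*(iv) Suppose that "no" has value 0 from some cycle on, and that "yes" has value 1 in one of these cycles. Then $z_Q>1$ from the end of that cycle on. With the two cells exchanged, $z_Q<-1$.*

*Proof.* While the clock runs, a unit whose adjacent cells and latch have levels at most $R$ in absolute value has load at most $4+3R$. Apply (6) inward from distance $D$, starting from the trivial bound $1/\eta$. This bounds all levels within distance two of a protected unit by $R_0$. So (5) holds for the unit and its neighbors. For a cell, it reads

$$z_u'=3z_u-z_u^3+\Lambda(\psi)+\gamma E_u,\qquad \Lambda(\psi)=\frac{25\cos\psi-1}{12}.$$

Here $\gamma E_u$ consists of the last two terms of (9), evaluated at the functions $z_v$, plus an error of at most $0.02\gamma$. This error covers the imprecision of the clock, the reaction of the latch and the $O(\eta^2)$ terms. Since $|E_u|=O(R_0)$, we may assume that $\gamma|E_u|\le\chi^2/10$.

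Call $\Lambda+\gamma E_u$ the *drive*. It lies in $[-3,3]$, so $|z_u|\le2.2$ after a transient. When $\omega$ is small, every fixed phase interval lasts long enough for the relaxations below.

- *Reset.* For $\pi-0.2\le\psi\le\pi$, the drive is below $-2.1$. Since $3z-z^3\le2$ for $z\ge-2$, each cycle starts with $z_u<-1$.
- *Hold.* Leaving $\{z\le-1\}$ requires a drive of at least $2$, which is possible only in the *reading window* $|\psi|\le\chi$. Leaving $\{z\ge1\}$ requires a drive of at most $-2$, which is impossible for $|\psi|\le3\pi/4$.
- *Settle.* For $|\psi\mp2\pi/3|\le2\chi$, the drive is $-9/8+O(\chi)$. A cell that enters this range below $-1$ is within $0.01$ of $z_-$ for $|\psi\mp2\pi/3|\le\chi$. A cell that enters above $1$ is similarly close to $z_+$.

During the reading window of $u$, its successors have been reset and have not yet read. They are within $0.01$ of $z_-$, and contribute at most $0.04$ to $|E_u|$. Predecessors with defined values are within $0.01$ of $z_\pm$, and the others lie in $[-2.2,2.2]$.

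In each case of (i) and (iii), the signal computed from $z_\pm$ has the required sign and magnitude at least $1/4$. The errors total at most $0.08$. So throughout the window, $E_u\le-0.1$ when value 0 is required, and $E_u\ge0.1$ when value 1 is required.

In the first case, the drive stays below $2$, and the value is 0. In the second case, the drive is at least $2+\gamma/20$ for $|\psi|\le\sqrt\gamma/5$. Since $3z-z^3\ge-2$ for $z\le2$, the cell passes $1$ during this period when $\omega$ is small. It then has value 1.

For (ii), the hold property shows that the predecessor cannot visit both $\{z\le-1\}$ and $\{z\ge1\}$ during the window. If it avoids the second set, START has signal at most $-1/4$. If it avoids the first, KEEP does.

For (iv), the latch input is always at least $\frac54(-2.2+1)-O(\eta)>-2$, so $z_Q$ cannot fall through $1$. In the cycle where "yes" has value 1, the input is at least $\frac52-O(\eta)$ for $\chi\le\psi\le3\pi/4$. This raises $z_Q$ above $1$. The other case is symmetric. ∎

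### I. Proof of Theorem 3

**Membership.** The generator has exponentially many rational entries, each computable in polynomial space. By the Markov chain tree theorem, $\bar x$ is a ratio of weighted sums of its principal minors. Determinants are computable in space polylogarithmic in the size of the matrix (Berkowitz, 1984; Borodin, 1977). So the problem is in PSPACE.

**The problem to be reduced.** We are given a Boolean circuit $\Gamma:\{0,1\}^k\to\{0,1\}^k$, a point $x^0$, and two coordinates called accept and reject. Exactly one of the two ever equals 1 along the orbit of $x^0$. Deciding which is PSPACE-hard, because $\Gamma$ can perform one step of a polynomial-space machine.

**The machine.** Encode $x$ by the $2k$ bits $(x,\neg x)$, called *rails*. By De Morgan's laws, a circuit $\tilde\Gamma$ of AND and OR gates maps the code of $x$ to the code of $\Gamma(x)$. Let a *trigger* cell feed one START cell and one KEEP cell. Update rail $i$ by

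$$\begin{cases}(\tilde\Gamma_i\wedge\mathrm{KEEP})\vee\mathrm{START},&\text{if rail $i$ is 1 in the code of }x^0,\\ \tilde\Gamma_i\wedge\mathrm{KEEP},&\text{otherwise.}\end{cases}$$

Insert COPY cells to obtain a layered circuit of depth $3\ell$ and fan-out at most two. Include copies of the accept and reject rails, in a common layer, as two extra outputs. Identify the new rails with the old ones, and assign phases by layer modulo three.

Let $G$ be the number of cells so far. By padding, $\ell$ and $G$ exceed any required constant. Give these cells a common size $\nu_0$, a power of two in $[G^3,2G^3)$. Let $\nu_1$ be a power of two in $[G\nu_0,2G\nu_0)$.

**The rest of the design.**

1. Connect SENSE to the trigger by a chain of COPY cells of sizes $2,4,\dots,\nu_0$, followed by $D+1$ more of size $\nu_0$. The trigger is itself a COPY cell.
2. Extend the two outputs by COPY chains whose sizes double up to $\nu_1$. Their last cells are "yes" and "no". The latch has size $\nu_1/K_1$.
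3. Give the clock units size $K_2\nu_1$. The blocks of all cells have total size at most $12\nu_1$. By (4), the clock's outside weights are at most $12/K_2\le\delta_0$ for a large constant $K_2$.
4. Add an amplifier of total size $K_3\nu_1$, with $m_\theta\ge m^*-\varepsilon/4$. Choose $K_3$ so large that the amplifier contains at least a fraction $1-\varepsilon/4$ of the flexible players.
5. Let each amplifier block put weight $w'=\eta^4/(K_1K_3)$ on $Q^+$. Then $Q^+$ puts total weight $\eta^4$ on the amplifier. Choose $W$, $L$ and $\delta\le\eta^5$ by Lemma 3, with $\xi=w'\eta/2$ and accuracy $\varepsilon/4$.

We take $K_1,K_2,K_3$ and $L$ to be powers of two. All constants are independent of the instance. The sum in (4) is $1/\kappa+O(\eta^2)$ for the blocks of units, $O(\eta^3)$ for the source, and at most $\theta+w'$ for the amplifier. So (4) holds for small $\eta$ and large $K_3$.

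Choose a prime $p\in[G\nu,2G\nu]$ and form the game of S1C. The free constants can be taken rational, and the other real constants can be approximated in polynomial time. Thus the game is constructed in polynomial time. For large $G$ it lies in $\mathcal G(\lambda,s,q_0)$.

**Three likely events.** Start from any state and put $t^*=2e^{2\zeta N}$. Let $\mathcal T$ be the interval of length $e^{G^2p^2}$ that ends at $t^*$. Call a block *small* if its size is below $\nu_0$. Only the source and $O(\log G)$ blocks of the chain leading from it are small. Each of the following has probability $1-o(1)$ as $G\to\infty$.

*(E1) The clock runs on $\mathcal T$.* This follows from Lemma 5, since $N\ge G^3p^2$.

*(E2) All blocks that are not small are $\delta$-regular on $\mathcal T$.* By Lemma 2, the failure probability is $O(G)\exp(G^2p^2-c\delta^2G^3p^2)$.

*(E3) Some trial succeeds.* Divide the first half of $\mathcal T$ into trials of length $4^G$. Let $C_2$ be a large constant, and measure time from the start of a trial. The trial succeeds if:

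- $M_B=1$ on $[1,C_2G]$;
- the source is $\delta$-regular from time $C_2G$ to the end of the trial;
- the other small blocks are $\delta$-regular throughout.

The first condition holds if every source player revises once in $[0,1]$, samples a single stubborn agent playing $1$, and does not revise again before time $C_2G$. This event depends only on the source's marks and has probability at least $(c_0e^{-C_2G})^{p^2}$. Given this event, Lemma 2 and $p\ge G$ show that the other conditions hold with probability at least $1/2$.

So each trial succeeds with probability at least $e^{-2C_2Gp^2}$, whatever the past. There are about $\frac12 4^{-G}e^{G^2p^2}$ trials, which proves the claim for (E3).

**Correctness on these events.** After an initial transient, the machine, the output chains and the latch are protected throughout $\mathcal T$. Number the cycles of the rails and the trigger as rounds. Call the rail values in a round *sound* if, for some $x$ on the orbit, every rail that is 0 in the code of $x$ has value 0.

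Soundness in round $j$ implies soundness in round $j+\ell$, whatever the trigger does. Indeed, by Lemma 6(ii), START or KEEP has value 0. In the first case, Lemma 6(i) gives value 0 to every rail that is 0 in the code of $\Gamma(x)$. In the second case, it gives value 0 to every rail that is 0 in the code of $x^0$.

During a successful trial, the chain from the source is also protected after a transient. Since $|y_B|=O(\eta^3)$, the average $M_B$ falls below $1/2$ within bounded time after $C_2G$ and stays there for the rest of the trial. The duration of a round is bounded above and below by constants.

Hence there is a round $j$ with the following properties. The trigger has value 1 in rounds $j-\ell+1,\dots,j$. It has value 0 in rounds $j+C_3,\dots,j+\ell2^k$, where $C_3$ is a constant. By padding, $\ell\ge C_3$.

The rails therefore carry the code of $x^0$ in rounds $j+1,\dots,j+\ell$, and all later rounds in $\mathcal T$ are sound. Moreover, in round $j+(i+1)\ell$ they carry exactly the code of $\Gamma^i(x^0)$, for $0\le i\le2^k$. This covers the whole orbit.

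Suppose that the instance accepts. By soundness, the reject rail has value 0 from round $j+1$ on. The accept rail has value 1 in one of these rounds. The output chains copy both values with the same delay.

By Lemma 6(iv), $z_Q>1$ from shortly afterward until $t^*$. So $M_{Q^+}\ge\eta/2$, and every amplifier block has input at least $\xi$. By Lemma 3, the amplifier's average action at time $t^*$ is at least $m^*-\varepsilon/2$.

Thus, with probability $1-o(1)$ from any initial state, at least a fraction $(1+m^*)/2-\varepsilon/2$ of the flexible players use action $1$ at time $t^*$. Starting from the stationary distribution gives $\bar x\ge(1+m^*)/2-\varepsilon$ for large $G$. If the instance rejects, the same argument gives $\bar x\le(1-m^*)/2+\varepsilon$. ∎
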